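# Structure MCMC Mixes Rapidly on Subcritical Posteriors with Bounded Indegree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian learning of a network structure calls for sampling directed acyclic graphs (DAGs) in proportion to a modular weight. In practice this is done with Markov chains, for which few guarantees are known. We prove a polynomial mixing bound under a condition that can be read off the local weights. Suppose that the indegree is bounded and that every vertex, drawing its parents independently by its own weights, gets at most $1-\delta$ parents on average, for a constant $\delta>0$. Then the Gibbs sampler has polynomial relaxation time. The same holds for the blocked Gibbs sampler on clusters of bounded size with arbitrarily strong internal dependencies, provided that each cluster, whatever its internal structure, expects at most $1-\delta$ edges from outside. The constant one cannot be increased. If each vertex has at most $\Delta\ge2$ candidate parents and each edge has weight $\lambda$, both constants, then the relaxation time is always polynomial for $\lambda<1/(\Delta-1)$ and can be $\exp(n^{\Omega(1)})$ for $\lambda>1/(\Delta-1)$.

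## 1 INTRODUCTION

A Bayesian network encodes the dependencies among $n$ variables by a directed acyclic graph (DAG). The Bayesian way of learning the DAG is to sample it from a posterior distribution, which commonly factorizes into one weight per vertex. Already finding a mode is NP-hard [Chickering, 1995], and general exact samplers take exponential time [Talvitie et al., 2019]. One remedy is to restrict the structures. Building on work of Korhonen and Parviainen [2015], Harviainen and Koivisto [2023] gave polynomial-time algorithms for sampling and counting DAGs whose moralized graph has bounded vertex cover number. They also pointed out how little is known about the complexity of these two tasks.

The remedy used in practice is Markov chain Monte Carlo (MCMC). *Structure MCMC* repeatedly changes one edge [Madigan and York, 1995] or resamples a few parent sets [Grzegorczyk and Husmeier, 2008, Goudie and Mukherjee, 2016], and its variants remain the empirical state of the art [Nikzad and Koivisto, 2026]. Its theory is much less developed. The closest result we know is due to Zhou and Chang [2023], who prove rapid mixing of a chain on equivalence classes for Gaussian data, under assumptions that concentrate the posterior on the true class. Recent progress on counting acyclic orientations [Arenas and Schild, 2026] uses chains on other objects and does not involve weights on parent sets.

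We ask two questions. First, is there a checkable condition on the weights under which structure MCMC mixes in polynomial time, even if the posterior is spread over exponentially many DAGs? Second, where does such a guarantee end?

Both answers are given by the expected number of parents that a vertex receives when acyclicity is ignored. If the indegree is bounded and these expectations are at most $1-\delta$ for a constant $\delta>0$, then the Gibbs sampler mixes in polynomial time. Any pair of vertices may be adjacent, a vertex may have any number of children, and the sampled DAGs may have vertex cover number linear in $n$. The result extends to clusters of bounded size that are updated as blocks, in which case only edges between clusters are counted.

The usual tools do not give this result. Dobrushin's condition and spectral independence [Anari et al., 2020, Chen et al., 2021] require weak dependence after an arbitrary subset of the variables has been fixed. Acyclicity is a global constraint, and fixing some parent sets can create an exponential bottleneck however small the edge weights are (Section 4.3). We use the idea of localization [Chen and Eldan, 2022], but reveal only information that preserves our condition.

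Section 2 states the condition, and Section 3 bounds the dependence between ancestries. In Section 4, we first treat sparse weights, obtaining linear relaxation time when children are constrained like parents. We then prove the general bound (Theorem 9) and show that the threshold is sharp (Theorem 11). Section 5 discusses limitations.

## 2 PROBLEM FORMULATIONS

Let $V$ be a set of $n\ge2$ vertices. For a directed graph $G$ on $V$, let $G_v$ be the parent set of $v$, and let $G_B=(G_v)_{v\in B}$ for $B\subseteq V$. We are given nonnegative rational weights $f_v(P)$ for $P\subseteq V\setminus\{v\}$, and we put $f(G)=\prod_v f_v(G_v)$. We assume that some DAG has positive weight.

BAYESIAN NETWORK STRUCTURE SAMPLING (BNSS)
*Objective:* Draw a DAG $G$ from the distribution $\pi(G)\propto f(G)$.

Let $V$ be partitioned into *clusters*, and write $[v]$ for the cluster of $v$. We call $G_B$ the *state* of the cluster $B$. A step of the *Gibbs sampler* picks a cluster uniformly at random and resamples its state from $\pi$ given all other states. Singleton clusters give the ordinary Gibbs sampler.

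For a real function $F$ of the DAG, define

$$\mathcal E_B(F)=\mathrm E\,\mathrm{Var}(F\mid G_{V\setminus B}),\qquad \mathcal E(F)=\sum_{\text{clusters }B}\mathcal E_B(F),$$

and abbreviate $\mathcal E_{\{v\}}$ to $\mathcal E_v$. Let $\gamma\ge1$ be the least number such that $\mathrm{Var}\,F\le\gamma\,\mathcal E(F)$ for all $F$.

The *relaxation time* of a reversible chain is the inverse of its spectral gap. The Gibbs sampler is an average of at most $n$ orthogonal projections, so its eigenvalues are nonnegative and its relaxation time is at most $n\gamma$. Started from a DAG $G$ of positive weight, it is therefore within total variation distance $\epsilon$ of $\pi$ after

$$\Big\lceil n\gamma\,\ln\frac1{\epsilon\,\pi(G)}\Big\rceil \tag{1}$$

steps [Levin and Peres, 2017, Ch. 12–13]. As $\ln(1/\pi(G))$ is polynomial in the input length, our task is to bound $\gamma$.

### 2.1 WEIGHT CONSTRAINTS

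The *interior* of a state $G_B$ consists of its edges with both ends in $B$. Its other edges are *incoming*. Let $\mu_B$ be the distribution on states with acyclic interior that is proportional to $\prod_{v\in B}f_v(G_v)$. Then $\pi$ is the product of the distributions $\mu_B$ conditioned on acyclicity. Given the interior, the parent sets in $B$ are independent under $\mu_B$.

**Definition 1.** *Let $b,d\ge1$ be integers and $0<\delta<1$. The weights are $(b,d,\delta)$-*subcritical *if*

i. *every cluster has at most $b$ vertices,*

ii. *every parent set of positive weight has at most $d$ vertices, and*

iii. *for every cluster $B$ and every interior of positive probability, the expected number of incoming edges under $\mu_B$, given that interior, is at most $1-\delta$.*

For $b=1$, the last condition reads

$$\sum_P|P|\,f_v(P)\le(1-\delta)\sum_Pf_v(P).$$

For larger $b$, the relative weights of different interiors are unrestricted.

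We treat $b$, $d$, and $\delta$ as constants and put $q=bd$. A state without incoming edges has total probability at least $\delta$ under $\mu_B$ and never closes a cycle. Hence

$$\pi(B\text{ has no incoming edges}\mid G_{V\setminus B})\ge\delta. \tag{2}$$

Let $M_{BB'}$ be the expected number of edges from $B'$ into $B$ under $\mu_B$, with $M_{BB}=0$. The rows of $M$ sum to at most $1-\delta$, so the series

$$\Gamma=\sum_{k\ge0}\big((1+\delta/2)M\big)^k$$

converges. We have $M\Gamma\le\Gamma$ entrywise.

## 3 ANCESTRIES

We begin with a form of the Schur test. It says that weakly dependent observations cannot all explain the same variance.

**Lemma 1.** *Let $Y_1,\dots,Y_k$ be random variables with finitely many values, and let $w$ be a positive function of these values. Suppose that for every $i$ and every value $s$ of $Y_i$,*

$$\sum_{j\ne i}\sum_t\big|\Pr(Y_j=t\mid Y_i=s)-\Pr(Y_j=t)\big|\,w(t)\le\eta_i\,w(s).$$

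*Then every random variable $F$ satisfies $\sum_i\mathrm{Var}(\mathrm E[F\mid Y_i])/(1+\eta_i)\le\mathrm{Var}\,F$.*

*Proof.* Let $\phi_i$ be a function of $Y_i$ with mean zero. Then

$$\mathrm E\,\phi_i\phi_j=\sum_{s,t}\phi_i(s)\phi_j(t)\big(\Pr(Y_i=s,Y_j=t)-\Pr(Y_i=s)\Pr(Y_j=t)\big).$$

Bounding $2|\phi_i(s)\phi_j(t)|$ by $\phi_i(s)^2w(t)/w(s)+\phi_j(t)^2w(s)/w(t)$ gives

$$\mathrm E\Big(\sum_i\phi_i\Big)^2\le\sum_i(1+\eta_i)\,\mathrm E\,\phi_i^2.$$

Take $\phi_i=(\mathrm E[F\mid Y_i]-\mathrm EF)/(1+\eta_i)$. The sum $S$ in the claim then equals both the right-hand side above and $\mathrm{Cov}(F,\sum_i\phi_i)$. By the Cauchy–Schwarz inequality, $S^2\le S\cdot\mathrm{Var}\,F$. □

To verify such hypotheses, we generate the ancestors of given vertices without generating the rest of the DAG. The procedure below is a branching version of the loop-erased walk of Wilson [1996], in the spirit of the local samplers of Anand and Jerrum [2022] and Anand et al. [2025]. It is an exact sampler, but we use it only to analyze the Markov chain. Its arguments are a list $\mathcal R$ of clusters and a set $\mathcal U$ of *available* clusters, of which each call has its own copy.

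GROW$(\mathcal R,\mathcal U)$: For each entry $B$ of $\mathcal R$ in turn, if $B\in\mathcal U$, do the following.

1. Draw a state $s$ from $\mu_B$. Let $\mathcal R'$ contain, for each incoming edge of $s$, the cluster from which it comes.
2. Let $D$ be the output of GROW$(\mathcal R',\mathcal U\setminus\{B\})$.
3. If $s$ and $D$ together contain a cycle, discard them and return to step 1. Otherwise, add them to the output and remove their clusters from $\mathcal U$.

The *run from* a vertex set $R$ is the call in which $\mathcal R$ lists $[y]$ for $y\in R$ and all clusters are available.

We compare this run with a random forest $T_R$. The forest has a root labeled $[y]$ for each $y\in R$. A node labeled $B$ independently draws a state from $\mu_B$ and gets one successor for each incoming edge, labeled by the cluster from which the edge comes. For subcritical weights, $\mathrm E|T_R|\le|R|/\delta$.

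**Lemma 2.** *For any weights under which some DAG has positive weight, the run from $R$ terminates almost surely. Its output includes the parent sets of the vertices in $R$ and of all their ancestors, distributed as under $\pi$. The run can be coupled with $T_R$ so that its draws are those of distinct nodes of $T_R$.*

*Proof.* Let $\pi^{\mathcal U}$ be the product of $\mu_B$ over $B\in\mathcal U$, conditioned on acyclicity. Call a cluster *reached* if it can be found from $\mathcal R$ by following incoming edges backwards within $\mathcal U$. We show by induction on $|\mathcal U|$ that GROW outputs the states of the reached clusters under $\pi^{\mathcal U}$.

The distribution $\pi^{\mathcal U}$ is $\mu_B\times\pi^{\mathcal U\setminus\{B\}}$ conditioned on no cycle meeting $B$. Such a cycle lies in the clusters reached from $B$. Thus steps 1–3 are rejection sampling for the states of these clusters, with positive acceptance probability.

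The set $\mathcal W$ of these clusters receives no edge from $\mathcal U\setminus\mathcal W$, so no cycle meets both sets. Given the accepted states, the rest therefore has distribution $\pi^{\mathcal U\setminus\mathcal W}$. This justifies continuing with the next entry of $\mathcal R$.

For the coupling, identify the entries of all lists with nodes of $T_R$. The first draw for an entry $B$ uses the node of that entry. A repeated draw is caused by a cycle that meets $B$ and another cluster. This cycle contains an edge from $B$ into a cluster drawn during the failed attempt, and we use the node of that edge. Since $B$ was unavailable throughout the attempt, the node has not been used. Each node is thus chosen before its state is inspected, so the draws have the right distribution. □

If two sets of weights differ only at some clusters, their runs can be coupled to agree until the first draw at such a cluster. The next lemma bounds the cost of that event. Put $a=\exp(\delta^2/(8bq))$.

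**Lemma 3.** *For subcritical weights, a cluster $B$, and $|R|\le q$,*

$$\mathrm E\big[a^{b|T_R|}\,;\ T_R\text{ has a node labeled }B\big]\le2\sum_{y\in R}\Gamma_{[y]B}.$$

*Proof.* Let $t=\delta/(4q)$ and $z=\mathrm e^t$. Then $a^b=\mathrm e^{t\delta/2}\le z$ and $z^q\le1+\delta/2$. The number $\xi$ of successors of a node satisfies $\xi\le q$ and $\mathrm E\,\xi\le1-\delta$, whence

$$\mathrm E\,z^\xi\le1+t(1-\delta)+t^2q\le\mathrm e^{t(1-3\delta/4)}\le z/a^b.$$

Induction on the depth and monotone convergence give $\mathrm E\,a^{b|T|}\le z$ for a single tree $T$.

For a tree $T$ with root label $B'$, let $u_k(B')$ be the expectation of $a^{b|T|}$ times the number of nodes labeled $B$ at depth $k$. Then $u_0(B)\le z$, and $u_0$ vanishes elsewhere. Conditioning on the state of the root yields

$$u_{k+1}\le a^bz^{q-1}Mu_k\le(1+\delta/2)Mu_k.$$

Hence $\sum_ku_k(B')\le z\,\Gamma_{B'B}$. Each other tree of $T_R$ contributes a factor of at most $z$, and $z^{|R|}\le2$. □

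Call a cluster *rigid* if only one interior has positive probability. Singleton clusters are always rigid. From here to the end of Section 4.1, we assume that the weights are subcritical and all clusters are rigid. The parent sets are then independent before conditioning on acyclicity, and we denote their distributions by $\mu_v$.

For $U\subseteq V$, let $\pi_U$ be the distribution obtained by allowing only the empty parent set for vertices outside $U$. These weights are again subcritical, and their matrix is entrywise at most $M$.

Under $\pi_U$, the *ancestry* $C_R$ of a set $R$ is the family $G_W$, where $W$ consists of the vertices of $U$ that belong to $R$ or are ancestors of a vertex in $R$. We call $W$ its *domain* and write $|C_R|=|W|$. No cycle can meet both $W$ and $U\setminus W$, which gives the following property (cf. Tian and He [2009]):

$$\text{given }C_R\text{, the parent sets in }U\setminus W\text{ are distributed as under }\pi_{U\setminus W}. \tag{3}$$

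**Lemma 4.** *Let $C$ be a possible ancestry of some set under $\pi_U$. List its domain $W$ as $v_1,\dots,v_m$, parents before children. If $|R|\le d$, then*

$$\sum_D\big|\pi_U(C_R=D\mid G_W=C)-\pi_U(C_R=D)\big|\,a^{|D|}\le4\sum_{i=1}^ma^i\sum_{y\in R}\Gamma_{[y][v_i]}.$$

*Proof.* The run from $R$ for $\pi_U$ gives a sample $D$ of $C_R$. By (3), the run for $\pi_{U\setminus W}$, completed with the parent sets in $C$, gives a sample $D'$ of $C_R$ conditioned on $G_W=C$. Couple the runs until a cluster meeting $W$ is drawn. If this never happens, then $D=D'$. The left-hand side is therefore at most the expectation of $a^{|D|}+a^{|D'|}$ on the event that it happens.

Let $T$ and $T'$ be the forests of the two runs. On that event, $T$ has some label $[v_i]$, and $|D|\le b|T|$. Let $i$ be the largest index for which $[v_i]$ is drawn in the second run. The ancestry $D'$ enters $W$ only in drawn clusters, so its part in $W$ lies in $\{v_1,\dots,v_i\}$. Thus $|D'|\le b|T'|+i$. Sum over $i$ and apply Lemma 3 to both forests. □

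We put $\kappa=4a/(a-1)$, so that $4\sum_{i\le m}a^i\le\kappa a^m$.

## 4 SAMPLING

### 4.1 SPARSE SUBCRITICAL CASE MIXES RAPIDLY

In this subsection, every row of $M$ has at most $\Delta\ge1$ nonzero entries, and constants may depend on $\Delta$.

By (3), revealing an ancestry leaves a smaller instance of the same kind. The difficulty is that a vertex with many descendants is revealed by almost any ancestry. We therefore remove such vertices first, in batches whose members are far apart. Each batch will cost a constant factor, and there will be $O(\log n)$ batches.

Let $\zeta=\delta/(4\Delta)$ and $\beta=1+\delta/8$. Obtain $N$ from $(1+\delta/2)M$ by adding $\zeta$ to every nonzero entry. The rows of $\beta N$ sum to at most $1-\delta/8$. Hence the row vector

$$g=\mathbf 1^{\mathsf T}\sum_{k\ge0}(\beta N)^k$$

satisfies $1\le g_B\le8n/\delta$ and $gN\le g/\beta$. The *level* of a cluster $B$, and of its vertices, is $\lfloor\log_2g_B\rfloor$. If $B'$ has level at most $j$, then

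$$\sum_{B\text{ of level }j}(N^k)_{BB'}\le2^{-j}(gN^k)_{B'}\le2\beta^{-k}. \tag{4}$$

In particular, $\Gamma_{BB'}$ sums over these $B$ to at most $\Lambda=2\beta/(\beta-1)$.

A *step* leads from $B$ to $B'$ if $M_{BB'}>0$. The *distance* of two clusters of level $j$ is the least $\ell$ such that some cluster of level at most $j$ can be reached from each of them in at most $\ell$ steps. It is infinite if there is no such $\ell$. The distance of two vertices is that of their clusters.

A cluster reaches at most $(\Delta+1)^\ell$ clusters within $\ell$ steps. By (4), a cluster of level at most $j$ is reached within $\ell$ steps from at most $\sum_{k\le\ell}2\zeta^{-k}\le3\zeta^{-\ell}$ clusters of level $j$. With $\Theta=(\Delta+1)/\zeta$, it follows that

$$\text{at most }\Theta^{\ell+1}\text{ clusters lie within distance }\ell\text{ of a given one}. \tag{5}$$

Let $\eta(\ell)=\kappa\Lambda(a^{-\ell}+\beta^{-\ell})$ and $\eta(\infty)=0$. Fix an integer $L\ge1$ with $\eta(L)\le1/4$.

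**Definition 2.** *A set $X\subseteq U$ is* scattered *in $U$ if*

i. *its vertices have the highest level that occurs in $U$,*

ii. *they are pairwise at distance at least $L$, and*

iii. *none of them has an interior parent in $U$.*

If $X$ is scattered in $U$ and $U'\subseteq U$, then $X\cap U'$ is scattered in $U'$. We write $X-x$ for $X\setminus\{x\}$. The ancestries of a scattered set satisfy the Efron–Stein inequality up to a constant:

**Lemma 5.** *There is a constant $c_1$ such that, if $X$ is scattered in $U$ and $H$ is a function of $C_X$, then under $\pi_U$*

$$\mathrm{Var}\,H\le c_1\sum_{x\in X}\mathrm E\,\mathrm{Var}(H\mid C_{X-x}).$$

*Proof.* Let $\ell_x$ be the least distance from $x$ to a vertex of $X-x$. We first apply Lemma 1 to the ancestries $C_x$, $x\in X$, with $w(C)=a^{|C|}$.

Fix a value of $C_x$ and list its domain as $v_1,\dots,v_m=x$, parents first. The cluster $[v_{m-i}]$ can be reached from $[x]$ in at most $i$ steps. If $i<\ell_x$, reaching it from $[y]$ takes at least $\ell_x$ steps for every $y\in X-x$. Then (4) gives

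$$\sum_{y\in X-x}\Gamma_{[y][v_{m-i}]}\le\Lambda\beta^{-\ell_x}.$$

For $i\ge\ell_x$, this sum is at most $\Lambda$. By Lemma 4, the hypothesis of Lemma 1 holds with $\eta_x=\eta(\ell_x)$. Put $r_x=1/(1+\eta_x)\ge4/5$ and $r=\sum_xr_x$. Lemma 1 and the law of total variance yield

$$(r-1)\,\mathrm{Var}\,H\le\sum_{y\in X}r_y\,\mathrm E\,\mathrm{Var}(H\mid C_y). \tag{6}$$

We iterate (6) as in local-to-global arguments [Alev and Lau, 2020], using a potential to keep the total loss bounded. Let $k_\ell$ be the number of vertices of $X-x$ at distance exactly $\ell$ from $x$, and define

$$\Phi_x(X)=\sum_{L\le\ell<\infty}\eta(\ell)\sum_{i=1}^{k_\ell}\frac1i.$$

By (5), this is at most the constant $\sum_\ell\eta(\ell)\big(1+(\ell+1)\ln\Theta\big)$. It therefore suffices to prove

$$\mathrm{Var}\,H\le\sum_{x\in X}\mathrm e^{4\Phi_x(X)}\,\mathrm E\,\mathrm{Var}(H\mid C_{X-x}). \tag{7}$$

We use induction on $|X|$, for all $U$ simultaneously. The case $|X|\le1$ is trivial, so let $|X|\ge2$, whence $r>1$.

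Condition on $C_y$, with domain $W$. By (3), the induction hypothesis applies to $X\setminus W$ under $\pi_{U\setminus W}$. For $x\in X\setminus W$, conditioning further on the ancestry of $(X\setminus W)-x$ is the same as conditioning on $C_{X-x}$. Since $\Phi_x$ is monotone in the set,

$$\mathrm E\,\mathrm{Var}(H\mid C_y)\le\sum_{x\ne y}\mathrm e^{4\Phi_x(X-y)}\,\mathrm E\,\mathrm{Var}(H\mid C_{X-x}).$$

Substituting this into (6), we see that (7) follows if, for every $x$,

$$\sum_{y\ne x}r_y\,\mathrm e^{4\Phi_x(X-y)-4\Phi_x(X)}\le r-1.$$

If $\ell_x=\infty$, this holds because $r_x=1$. Otherwise, let $k$ vertices be at distance $\ell_x$ from $x$. Removing any one of them lowers $\Phi_x$ by $\eta_x/k$, and $\mathrm e^{-4\eta_x/k}\le1-2\eta_x/k$. The sum is thus at most $r-r_x-\frac85\eta_x$. This is at most $r-1$, as $r_x\ge1-\eta_x$. □

Let $\sigma(U)\ge1$ be the least number such that $\mathrm{Var}\,F\le\sigma(U)\sum_{v\in U'}\mathcal E_v(F)$ holds under $\pi_{U'}$, for all $U'\subseteq U$ and all $F$. Then $\sigma(\emptyset)=1$. Also $\gamma\le b\,\sigma(V)$, because $\mathcal E_v\le\mathcal E_{[v]}$.

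**Lemma 6.** *There is a constant $c_2$ such that $\sigma(U)\le c_2\,\sigma(U\setminus X)$ whenever $X$ is scattered in $U$.*

*Proof.* Being scattered passes to subsets of $U$, so it suffices to bound variances under $\pi_U$. Fix $F$ and let $H=\mathrm E[F\mid C_X]$.

Consider $x\in X$. To *reset* $x$ is to delete its incoming edges. Let $F^x$ be the value of $F$ after the reset. The interior parents of $x$ lie outside $U$, so a reset vertex lies on no cycle. Given all other parent sets, $x$ is therefore in its reset state with probability at least $\delta$. Consequently,

$$\mathrm E(F-F^x)^2\le(1+1/\delta)\,\mathcal E_x(F)\le(2/\delta)\,\mathcal E_x(F). \tag{8}$$

Define the following function of $C_X$:

$$\Psi_x=\sum_P\mu_x(P)\,\mathrm{Var}\big(\mathrm E[F\mid C_{X\cup P}]\ \big|\ C_X\big).$$

We claim that

$$\mathrm E\,\mathrm{Var}(H\mid C_{X-x})\le\frac4\delta\,\mathcal E_x(F)+\frac2{\delta^2}\,\mathrm E\,\Psi_x. \tag{9}$$

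Condition on $C_{X-x}$. If its domain contains $x$, then $H$ is constant. Otherwise, the remaining vertices $U'\ni x$ follow $\pi_{U'}$. This distribution is $\mu_x\times\pi_{U'-x}$ conditioned on an event of probability at least $\delta$. Write $\mathrm E'$ for expectation under $\pi_{U'-x}$.

The ancestry of $x$ in $U'$ consists of a parent set $P$ and a value $D$ of the ancestry $C_P$ in $U'-x$. It has probability at most $\mu_x(P)\,\pi_{U'-x}(C_P=D)/\delta$. On this outcome, (3) gives

$$H-\mathrm E'F^x=\mathrm E[F-F^x\mid C_X]+\big(\mathrm E'[F^x\mid C_P=D]-\mathrm E'F^x\big).$$

The mean square of the last term is at most $1/\delta$ times the value of $\Psi_x$ on the outcome where $x$ is in its reset state. That outcome has conditional probability at least $\delta$, so the mean square is at most $\mathrm E[\Psi_x\mid C_{X-x}]/\delta^2$. The first term is bounded by Jensen's inequality and (8). This proves (9).

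Next we sum the functions $\Psi_x$. Condition on $C_X$, with domain $W$, and work under $\pi_{U\setminus W}$. For each $x\in X$, draw a fresh independent set from $\mu_x$, and let $R_x$ be its part outside $[x]$. The omitted interior parents lie outside $U$ and add nothing to an ancestry. With $Y_x=(R_x,C_{R_x})$, we thus have $\Psi_x=\mathrm{Var}(\mathrm E[F\mid Y_x])$.

Apply Lemma 1 to the variables $Y_x$, with $w(R,C)=a^{|C|}$. Fix a value of one of them, with domain $v_1,\dots,v_m$. By Lemma 4, averaged over the other sets $R_x$, the sum in the hypothesis is at most

$$4\sum_{i=1}^ma^i\sum_{x\in X}(M\Gamma)_{[x][v_i]}\le\kappa\Lambda a^m.$$

Hence $\sum_x\Psi_x\le(1+\kappa\Lambda)\,\mathrm{Var}(F\mid C_X)$.

We have $\mathrm{Var}\,F=\mathrm{Var}\,H+\mathrm E\,\mathrm{Var}(F\mid C_X)$. Lemma 5 and (9) now give

$$\mathrm{Var}\,F\le\frac{4c_1}\delta\sum_{x\in X}\mathcal E_x(F)+\Big(1+\frac{2c_1(1+\kappa\Lambda)}{\delta^2}\Big)\,\mathrm E\,\mathrm{Var}(F\mid C_X).$$

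Finally, the domain of $C_X$ contains $X$, and changing a parent set outside the domain does not change $C_X$. By (3),

$$\mathrm E\,\mathrm{Var}(F\mid C_X)\le\sigma(U\setminus X)\sum_{v\in U}\mathcal E_v(F).$$

The lemma follows. □

**Theorem 7.** *Fix $b$, $d$, $\delta$, and $\Delta$. Suppose that the weights are $(b,d,\delta)$-subcritical, all clusters are rigid, and each row of $M$ has at most $\Delta$ nonzero entries. Then $\gamma=n^{O(1)}$. If also each column of $M$ has at most $\Delta$ nonzero entries and sums to at most $1-\delta$, then the Gibbs sampler has relaxation time $O(n)$.*

*Proof.* By (5), greedy coloring splits the clusters of each level into at most $\Theta^L$ classes, within which all distances are at least $L$. Remove the vertices level by level, starting from the highest, and within a level class by class. A class is removed in $b$ rounds. Round $i$ takes the $i$th vertex of each of its clusters, in a topological order of the interior.

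The set removed in each round is scattered in the set of vertices then remaining. If there are $h$ levels, Lemma 6 gives

$$\gamma\le b\,c_2^{\,b\Theta^Lh}.$$

In general, $h\le1+\log_2(8n/\delta)$. Under the additional assumptions, the columns of $\beta N$ sum to at most $1-\delta/8$. Then $g_B\le8/\delta$ for all $B$, and $h=O(1)$. □

The linear bound is optimal: a nonconstant function of a single cluster shows that the relaxation time is at least the number of clusters.

### 4.2 GENERAL SUBCRITICAL CASE MIXES RAPIDLY

We now drop rigidity and sparsity. We will write each $\mu_B$ as a mixture of rigid and sparse distributions, all subcritical, and reveal the mixture components one at a time. The plan of decomposing a measure without leaving the tractable regime follows Eldan et al. [2022]. First we show that a typical cluster explains little variance.

**Lemma 8.** *For subcritical weights, every $F$ satisfies $\sum_B\mathrm{Var}(\mathrm E[F\mid G_B])\le K\,\mathrm{Var}\,F$, where $K=1+2q\delta^{-q-1}$.*

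*Proof.* Fix a cluster $B$ and a possible state $s$. Let $R$ be the set of its parents outside $B$, so $|R|\le q$. Let $\pi'$ be the distribution obtained by allowing only empty parent sets in $B$.

Given $G_B=s$, the other states follow $\pi'$ conditioned on the event $A$ that inserting $s$ creates no cycle. This event is determined by the parent sets of $R$ and its ancestors. It holds if the clusters meeting $R$ have no incoming edges, so $\pi'(A)\ge\delta^q$ by (2).

For $B'\ne B$, let $p_{B'}$ be the probability that the run from $R$ for $\pi'$ draws $B'$. Conditioning $\pi'$ on $G_{B'}=t$ amounts to changing the weights at $B'$ only. By Lemma 2,

$$\big|\pi'(A\mid G_{B'}=t)-\pi'(A)\big|\le p_{B'}.$$

Bayes' rule then yields

$$\sum_{B'\ne B}\sum_t\big|\pi(G_{B'}=t\mid G_B=s)-\pi'(G_{B'}=t)\big|\le\delta^{-q}\sum_{B'}p_{B'}\le q\delta^{-q-1}.$$

Averaging over $s$ gives the same bound with $\pi(G_{B'}=t)$ in place of the conditional probability. By the triangle inequality, Lemma 1 applies with $w=1$ and $\eta_i=K-1$. □

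This brings us to the main result.

**Theorem 9.** *For all $b$, $d$, and $\delta$, there is a constant $c$ such that the Gibbs sampler has relaxation time at most $n^c$ for all $(b,d,\delta)$-subcritical weights.*

*Proof.* Call a cluster *narrow* if it is rigid and its row of $M$ has at most $q$ nonzero entries. Otherwise, call it *wide*. Let $\gamma_k$ be the supremum of $\gamma$ over subcritical weights on $n$ vertices with at most $k$ wide clusters. By Theorem 7, $\gamma_0=n^{O(1)}$.

Take weights with exactly $k\ge1$ wide clusters, and let $B$ be one of them. We can generate a state from $\mu_B$ as follows. First draw the interior. Given it, let $\nu_v$ be the distribution of the set of parents of $v\in B$ outside $B$, and let $m_v<1$ be the expected size of this set. For each $v$ with $m_v>0$, pick a nonempty set $E_v$ with probability $\nu_v(E_v)|E_v|/m_v$. Then give $v$ the outside parents $E_v$ with probability $m_v/|E_v|$, and none otherwise.

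Let $J$ record the interior and the sets $E_v$. Given $J$, the cluster is narrow, and each $v$ still has $m_v$ outside parents on average.

Now condition the joint distribution of $J$ and all states on acyclicity. The graph has distribution $\pi$. Given $J$, it comes from subcritical weights with $k-1$ wide clusters. Moreover, $J$ is independent of the graph given $G_B$. Since further conditioning cannot increase an expected conditional variance,

$$\mathrm E\,\mathrm{Var}(F\mid G_B)\le\mathrm E\,\mathrm{Var}(F\mid J)\le\gamma_{k-1}\sum_{B'}\mathrm E\,\mathrm{Var}(F\mid G_{V\setminus B'},J)\le\gamma_{k-1}\,\mathcal E(F). \tag{10}$$

We use (10) in two ways. By Lemma 8, some wide cluster $B$ has $\mathrm{Var}(\mathrm E[F\mid G_B])\le(K/k)\,\mathrm{Var}\,F$. Thus $(1-K/k)\,\mathrm{Var}\,F\le\gamma_{k-1}\mathcal E(F)$, and

$$\gamma_k\le\mathrm e^{2K/k}\,\gamma_{k-1}\qquad\text{for }k\ge2K. \tag{11}$$

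For smaller $k$, take any wide cluster $B$. Let $O$ be the event that it has no incoming edges, and put $F^\circ=\mathrm E[F\mid G_{V\setminus B},O]$. This is a function of $G_{V\setminus B}$. As in (8), inequality (2) gives

$$\mathrm E(F-F^\circ)^2\le(2/\delta)\,\mathcal E_B(F).$$

By (2) again, the distribution of $G_{V\setminus B}$ is pointwise at most $\pi(O)/\delta$ times its distribution given $O$. Given $O$, the families $G_B$ and $G_{V\setminus B}$ are independent. Convexity of the variance therefore yields

$$\mathrm{Var}\,F^\circ\le\frac{\pi(O)}\delta\,\mathrm{Var}(F^\circ\mid O)\le\frac{\pi(O)}\delta\,\mathrm E\big[\mathrm{Var}(F\mid G_B)\ \big|\ O\big]\le\frac1\delta\,\mathrm E\,\mathrm{Var}(F\mid G_B).$$

Since $\mathrm{Var}\,F\le2\,\mathrm E(F-F^\circ)^2+2\,\mathrm{Var}\,F^\circ$, inequality (10) gives $\gamma_k\le(6/\delta)\gamma_{k-1}$. Together with (11),

$$\gamma_n\le(6/\delta)^{2K}n^{2K}\gamma_0=n^{O(1)}.\qquad\square$$

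By (1), the Gibbs sampler thus solves BNSS to within total variation distance $\epsilon$ in time polynomial in the input length and $\ln(1/\epsilon)$, from any DAG of positive weight.

The bound carries over to moves on single edges. The *edge chain* stays put with probability $1/2$. Otherwise, it picks an ordered pair of distinct vertices uniformly, proposes to add or delete that edge, and accepts by the Metropolis rule.

**Corollary 10.** *Fix $d$ and $\delta$. Suppose that the weights are $(1,d,\delta)$-subcritical and that $f_v(P)\le\varrho\,f_v(Q)$ whenever $Q\subseteq P$. Then the edge chain has relaxation time $\varrho\,n^{O(1)}$.*

*Proof.* Let $F^v$ be the value of $F$ after deleting all edges into $v$. Then $\mathcal E_v(F)\le\mathrm E(F-F^v)^2$. Delete these edges one at a time in a fixed order, which takes at most $d$ moves. A move from $G'$ to $G''$ is used by at most $n^d$ initial DAGs, each of probability at most $\varrho\min\{\pi(G'),\pi(G'')\}$. By the Cauchy–Schwarz inequality,

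$$\mathcal E(F)\le d\varrho n^d\sum_{\{G',G''\}}\min\{\pi(G'),\pi(G'')\}\,\big(F(G')-F(G'')\big)^2,$$

where the sum is over pairs of DAGs differing in one edge. This sum is $2n(n-1)$ times the Dirichlet form of the edge chain, and $\gamma=n^{O(1)}$ by the proof of Theorem 9. □

### 4.3 SUPERCRITICAL CASE CAN MIX SLOWLY

The constant one in Definition 1 is the best possible, already for the simplest weights. In a *$(\Delta,\lambda)$-instance*, clusters are singletons and each vertex $v$ has at most $\Delta$ candidate parents. We set $f_v(P)=\lambda^{|P|}$ for sets $P$ of candidates, and $f_v(P)=0$ otherwise.

**Theorem 11.** *Fix $\Delta\ge2$ and $\lambda>0$. If $\lambda<1/(\Delta-1)$, the Gibbs sampler and the edge chain have relaxation time $n^{O(1)}$ on all $(\Delta,\lambda)$-instances. If $\lambda>1/(\Delta-1)$, there are infinitely many $(\Delta,\lambda)$-instances on which every $\pi$-reversible chain that changes at most one parent set per step has relaxation time $\exp(n^{\Omega(1)})$.*

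*Proof.* Before conditioning on acyclicity, each candidate edge is present independently with probability $p=\lambda/(1+\lambda)$. If $\lambda<1/(\Delta-1)$, then $p\Delta<1$. Theorem 9 and Corollary 10 then apply with $d=\Delta$, $\delta=1-p\Delta$, and $\varrho=1$.

Let $p\Delta>1$. We simulate independent sets in a complete bipartite graph, a standard source of bottlenecks (cf. Dyer et al. [2002]). Let $m=\Delta^\ell$ be large, and let $h$ be the least integer with $(p\Delta)^{h/2}\ge m^2$.

Take two sets $X_1$ and $X_2$ of $m$ *roots* each. Attach to every root its own complete $\Delta$-ary tree of depth $h+\ell$. The candidate parents of an inner node are its $\Delta$ successors in the tree. For each node at depth $h$, identify the $m$ leaves below it with the $m$ roots of the opposite set, in the same way on both sides. The instance has $n=m^{O(1)}$ vertices.

Call a root *full* if every opposite root has a directed path to it within its tree, and *void* if none has. Before conditioning on acyclicity, the trees are independent. Let $Z$ count the nodes at depth $h$ that have a path to the root of their tree. This is the $h$th generation of a branching process with binomial offspring of mean $p\Delta>1$. Let $\theta\in(0,1)$ be its extinction probability.

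The generation sizes, divided by their means, converge almost surely to a limit that is positive with probability $1-\theta$ [Athreya and Ney, 1972, Ch. I]. As $m\to\infty$, we therefore have

$$\Pr(Z=0)\to\theta\qquad\text{and}\qquad\Pr(Z\ge m^2)\to1-\theta.$$

A given opposite root has a path to each of the $Z$ nodes independently with probability $p^\ell\ge1/m$. If $Z\ge m^2$, the root is thus full except with probability $m\mathrm e^{-m}$. So a root is void with probability $\theta+o(1)$ and full with probability $1-\theta+o(1)$.

Two full roots on opposite sides form a cycle. The DAGs thus split into the set $\Omega_0$ with no full root and the sets $\Omega_i$, $i=1,2$, with a full root in $X_i$. If all roots of $X_2$ are void, the graph is acyclic. Hence

$$\pi(\Omega_0)\le\frac{(\theta+o(1))^{2m}}{(\theta+o(1))^m}=\mathrm e^{-\Omega(m)},$$

and by symmetry $\pi(\Omega_1)=\pi(\Omega_2)=1/2-o(1)$.

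Changing one parent set affects only one tree, so no move leads from $\Omega_1$ to $\Omega_2$. The indicator of $\Omega_1$ therefore has variance $1/4-o(1)$ and Dirichlet form at most $\pi(\Omega_0)$. The relaxation time is $\mathrm e^{\Omega(m)}$. □

The same construction shows why arbitrary conditioning had to be avoided. Fix any $h$, take $\lambda>0$ as small as desired, and condition every vertex other than the roots on having all its candidates as parents. A root is then void with probability $(1-p)^\Delta$ and full otherwise, and the bottleneck reappears. Theorem 9 thus holds for distributions that have exponentially slowly mixing conditionals.

## 5 CONCLUDING REMARKS

We showed that, for bounded indegree, the Gibbs sampler on DAGs mixes in polynomial time whenever the expected number of parents stays a constant below one, and that no larger threshold is possible. With blocked updates, dependencies inside clusters of bounded size may be arbitrarily strong. These guarantees constrain the weights and so complement those obtained by bounding the vertex cover number.

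The results have limits. The exponent in Theorem 9 grows quickly with $b$, $d$, and $1/\delta$, so the theorem does not prescribe a practical run length. Data that strongly support a large connected network will typically violate Definition 1. We have also not settled the critical point $\lambda=1/(\Delta-1)$ or the case of unbounded indegree.

Two questions seem especially natural. Is the relaxation time linear for all subcritical weights, as it is in the second part of Theorem 7? And can clusters of bounded size be replaced by clusters of bounded vertex cover number, with updates based on the sampler of Harviainen and Koivisto [2023]?
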